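\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\minrank}{minrank}

\title{$L$-systems and the Lov\'asz number:\\ an exact formula above a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $L\subset[0,k-1]$, the generalized Johnson graph $G(n,k,L)$ joins two $k$-subsets of $[n]$ when the size of their intersection is not in $L$. Linz found the leading term of its Lov\'asz number $\vartheta$ for fixed $k$ and $L$ as $n\to\infty$, and asked for the exact value.

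We show that for $k\ge3$, $n\ge n_0(k)$ and every $L$, the Lov\'asz number equals the Delsarte bound and is an explicit ratio of two determinants of order $|L|$. The threshold $n_0(k)=\frac4{27}k^3+O(k^2)$ is determined exactly: for every $n$ with $2k\le n<n_0(k)$, the formula fails for some $L$. The analogous formula for $k$-dimensional subspaces of $\FF_q^n$ holds for all $n\ge2k$ if $q\ge3$, and for all $n\ge 2k+1$ if $q=2$. We also show that Linz's asymptotic formula holds uniformly in $k$ and $L$ when $n/k^4\to\infty$. As an application, for infinitely many $N$ we obtain explicit $N$-vertex graphs whose Lov\'asz number exceeds their Shannon capacity by a factor of at least $N/\exp(O((\log N)^{2/3}(\log\log N)^{1/3}))$.
\end{abstract}

\section{Introduction}

We write $[a,b]=\{a,a+1,\ldots,b\}$ and $[n]=[1,n]$. For $L\subset[0,k-1]$ we put $L^C=[0,k-1]\setminus L$. A family of $k$-subsets of $[n]$ is an \emph{$L$-system} if every two of its members meet in a number of points that belongs to $L$. These families are the independent sets of the following graph.

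\begin{definition}
The \emph{generalized Johnson graph} $G(n,k,L)$ has the $k$-subsets of $[n]$ as its vertices, two of them being adjacent when the size of their intersection lies in $L^C$.
\end{definition}

The Lov\'asz number $\vartheta(G)$ bounds the independence number and the Shannon capacity of a graph: $\alpha(G)\le c(G)\le\vartheta(G)$ \cite{L}. Schrijver's variant $\sigma(G)$ satisfies $\alpha(G)\le\sigma(G)\le\vartheta(G)$, and for generalized Johnson graphs it is Delsarte's linear programming bound \cite{Del1973,Sch1979}. The best known evaluation of these parameters is Wilson's theorem \cite{Wilson1984}, which sharpened a result of Schrijver \cite{Sch1981} for large $n$:
\begin{equation}\label{eqn:wilson}
\vartheta(G(n,k,[t,k-1]))=\binom{n-t}{k-t}\qquad\text{for } n\ge(t+1)(k-t+1).
\end{equation}

For arbitrary $L$, the leading term was found by Linz. A \emph{full run} of a set of integers is a maximal interval contained in it. If the full runs of $L$ have lengths $m_1,\ldots,m_b$ and those of $L^C$ have lengths $m_1',\ldots,m'_{b'}$, his constant can be written as
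\[
C(k,L)=\frac{k!\,\prod_{i}m_i!}{\prod_{j}m_j'!\,\prod_{\ell\in L}(\ell+1)(k-\ell)^2}.
\]

\begin{theorem}[Linz \cite{Linz}]\label{thm:linz}
For fixed $k$ and $L$, both $\vartheta(G(n,k,L))$ and $\sigma(G(n,k,L))$ are equal to $C(k,L)n^{|L|}+O_{k,L}(n^{|L|-1})$ as $n\to\infty$.
\end{theorem}

Linz also computed $\vartheta$ exactly for sufficiently large $n$ when $|L|\in\{1,k-1\}$, and he asked for the exact value for general $L$. More recently, Cherkashin and Prozorov \cite{CP} solved the linear program for $L=\{0,2,\ldots,k-2\}$ when $k$ and $n$ are even and $n>10k^7$, following a proposal of Frankl and Tokushige \cite{FT}.

Our first main result gives the exact value for every $L$, together with the exact range of $n$ in which it is valid for all $L$ at once. For $u,y\in[0,k]$, let
\begin{equation}\label{eqn:phi}
\phi_u(y)=\frac{1}{\binom ky\binom{n-k}{k-y}}\sum_{j=0}^{k-y}(-1)^j\binom uj\binom{k-u}{k-y-j}\binom{n-k-u}{k-y-j}
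\end{equation}
be the normalized eigenvalues of the Johnson scheme. With $J$ the all-ones matrix, define
\begin{equation}\label{eqn:F}
\Phi_L=\bigl(\phi_{\ell+1}(\ell')\bigr)_{\ell,\ell'\in L},\qquad F_{k,L}(n)=\frac{\det(\Phi_L-J)}{\det\Phi_L}.
\end{equation}
Empty determinants equal $1$. We regard $F_{k,L}$ as a rational function of $n$ in lowest terms; the proof will show that $\det\Phi_L\ne0$ for $n>n_0(k)$, where $n_0(k)$ is the following threshold.

\begin{definition}\label{defn:n0}
For $k\ge3$, let $n_0(k)$ be the least integer $n\ge k^2-k+1$ such that, for all $x\in[1,k-2]$ and with $d=k-x$,
\begin{equation}\label{eqn:threshold}
n-2x-1\ \ge\ xd(d-1)\left(1+\frac{(d-1)(d-2)}{2\bigl(n-x-1-d(d-1)\bigr)}\right)\left(1+\frac{(x-1)(d+1)}{2\bigl(n-x(d+2)\bigr)}\right).
\end{equation}
\end{definition}

For $k=3,4,\ldots,8$ the values of $n_0(k)$ are $7,13,21,36,56,82$.

\begin{theorem}\label{thm:main}
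Let $k\ge3$.
\begin{enumerate}
\item If $n\ge n_0(k)$, then for every $L\subset[0,k-1]$,
\[\vartheta(G(n,k,L))=\sigma(G(n,k,L))=F_{k,L}(n).\]
\item If $2k\le n<n_0(k)$, then there is a set $L\subset[0,k-1]$ for which $F_{k,L}(n)$ is undefined or differs from $\vartheta(G(n,k,L))$.
\item The threshold satisfies $\frac4{27}k^3-O(k^2)\le n_0(k)\le\frac4{27}(k+1)^3+2k$.
\end{enumerate}
\end{theorem}

A particular set $L$ may have a smaller threshold, as \eqref{eqn:wilson} shows. The equality of $\vartheta$ and $\sigma$ also needs some hypothesis on $n$: Linz \cite{Linz2} proved that it fails for $L^C=\{1\}$ and $3k-3\le n<k^2-k+1$.

The size of a ratio of determinants is not easy to read off. We therefore compare the Lov\'asz number with the product
\[
\Pi(n,k,L)=\prod_{\substack{[p,r-1]\text{ a full}\\ \text{run of }L}}\frac{\binom{n-2p}{r-p}}{\binom rp\binom{k-p}{r-p}}\ \prod_{\substack{[p,r-1]\text{ a full}\\ \text{run of }L^C}}\binom{k-p}{r-p}.
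\]

\begin{theorem}\label{thm:product}
Let $k\ge3$ and $n>\frac4{27}(k+1)^3+2k$, and put $\tau=\frac{4(k+1)^3}{27(n-2k)}$. If $L\subset[0,k-1]$ has $b$ full runs, then
\[
(1-\tau)^b\le\frac{\vartheta(G(n,k,L))}{\Pi(n,k,L)}\le(1-\tau)^{-b}.
\]
In particular, if $n\ge k^3$, then $\vartheta(G(n,k,L))=C(k,L)\,n^{|L|}\exp(O(bk^3/n))$, where the implied constant is absolute.
\end{theorem}

This contains Theorem~\ref{thm:linz}. Since $b\le k$, it also shows that $\vartheta\sim C(k,L)n^{|L|}$ uniformly in $k$ and $L$ when $n/k^4\to\infty$.

For the sets $L$ considered by Cherkashin and Prozorov, the determinants collapse. This lowers their threshold $10k^7$ to $n_0(k)$ for the size of a largest uniform eventown. They also characterize the extremal families, which we do not consider.

\begin{corollary}\label{cor:eventown}
Let $k\ge4$ be even, let $n\ge n_0(k)$, and let $G=G(n,k,\{0,2,\ldots,k-2\})$. Then $\vartheta(G)=\binom{n/2}{k/2}$. If $n$ is even, this is also the value of $\alpha(G)$ and $c(G)$.
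\end{corollary}

For subspaces, almost no hypothesis on $n$ is needed. Let $G_q(n,k,L)$ be the graph on the $k$-dimensional subspaces of $\FF_q^n$ in which two subspaces are adjacent when the dimension of their intersection lies in $L^C$.

\begin{theorem}\label{thm:grassmann}
Let $q$ be a prime power and $k\ge1$. Suppose that $q\ge3$ and $n\ge2k$, or that $q=2$ and $n\ge2k+1$. For $L\subset[0,k-1]$, define $\Phi_L$ as in \eqref{eqn:F} from the normalized eigenvalues \eqref{eqn:qphi} of the Grassmann scheme. Then $\det\Phi_L\neq0$ and
\[
\vartheta(G_q(n,k,L))=\sigma(G_q(n,k,L))=\frac{\det(\Phi_L-J)}{\det\Phi_L}.
\]
\end{theorem}

Some special cases of Theorem~\ref{thm:grassmann} are known. When $|L|=1$, the problem is to locate the least eigenvalue of a single relation, which was done by Brouwer, Cioab\u{a}, Ihringer and McGinnis \cite[Theorem 5.8]{BCIM}. The case $L=[t,k-1]$ underlies the Erd\H{o}s--Ko--Rado theorem for vector spaces \cite{FW1986}, and the Delsarte bound for $L=[0,t-1]$ is treated by Schmidt and Wei{\ss} \cite{SW}.

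We next turn to the gap between $\vartheta$ and the parameters that it bounds. Feige \cite{F} gave a randomized construction of $N$-vertex graphs with $\vartheta/\alpha\ge N/2^{O(\sqrt{\log N})}$. Linz \cite{Linz} deduced from Theorem~\ref{thm:linz} that, for each fixed $\epsilon>0$, there are explicit graphs with $\vartheta/c=\Omega(N^{1-\epsilon})$. Theorem~\ref{thm:product} allows $k$ to grow in his construction, and this gives our second main result. The ratio is smaller than Feige's, but the graphs are explicit and the bound applies to the Shannon capacity.

\begin{theorem}\label{thm:gap}
There is an absolute constant $A$ with the following property. For every prime $p$ and infinitely many $N$, there is an explicit graph $G$ on $N$ vertices such that
\[
\alpha(G)\le c(G)\le\minrank_{\FF_p}(G)\le K\quad\text{and}\quad\vartheta(G)\ge N/K,
\]
where $K=\exp\bigl(A(\log N)^{2/3}(\log\log N)^{1/3}\bigr)$.
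\end{theorem}

The proof of Theorem~\ref{thm:main} involves no estimates of determinants. Linz observed that the constraints that matter for a given $L$ come from the eigenspaces with index $\ell+1$, $\ell\in L$. We accordingly arrange the $2k$ inequalities of Delsarte's program in $k$ pairs, and show that for $n>n_0(k)$ no feasible point is tight for both members of a pair. The feasible region is then a combinatorial cube, and its $2^k$ vertices solve the problem for the $2^k$ sets $L$. Section~\ref{sec:lovasz} carries this out. Section~\ref{sec:gap} recalls the minrank parameter and proves Theorem~\ref{thm:gap}.

\section{The Lov\'asz number of generalized Johnson graphs}\label{sec:lovasz}

\subsection{Background on association schemes}

We treat the Johnson and Grassmann schemes together; see \cite{Del1973,Del1976,GM} for the standard facts below. Let $n\ge2k$, let $X$ consist of the $k$-subsets of $[n]$ or of the $k$-dimensional subspaces of $\FF_q^n$, and put $N=|X|$. We write $\qb{m}{j}$ for the Gaussian binomial coefficient and $[m]_q=\qb m1$. In the Johnson case we set $q=1$, so that these become $\binom mj$ and $m$.

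For $y\in[0,k]$, let $A_y$ be the $0/1$ matrix on $X\times X$ that records the pairs whose intersection has size (or dimension) $y$, and let $\nu_y$ be its row sum. Thus $A_k=I$. These matrices have common eigenspaces $V_0=\langle\mathbf 1\rangle,V_1,\ldots,V_k$, of dimensions $\mu_0,\ldots,\mu_k$. In the usual order of the eigenspaces, the matrix $\sum_y\qb ypA_y$ acts on $V_u$ as the scalar
\begin{equation}\label{eqn:theta}
\theta_p(u)=q^{u(k-p)}\qb{k-u}{k-p}\qb{n-p-u}{k-p}\qquad(0\le p\le k),
\end{equation}
which is positive for $u\le p$ and zero for $u>p$. Let $\phi_u(y)$ be the eigenvalue of $A_y/\nu_y$ on $V_u$, so that $\phi_0(y)=\phi_u(k)=1$. In the Johnson case $\phi_u(y)$ is given by \eqref{eqn:phi}. In both cases, inverting \eqref{eqn:theta} gives
\begin{equation}\label{eqn:qphi}
\phi_u(y)=\frac1{\nu_y}\sum_{p=y}^k(-1)^{p-y}q^{\binom{p-y}2}\qb py\theta_p(u).
\end{equation}

For a real vector $a=(a_0,\ldots,a_k)$, put
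\[
\hat a_u=\sum_{y=0}^ka_y\phi_u(y),\qquad w_u=\frac{\mu_u\hat a_u}{N}.
\]
The $\hat a_u$ are the eigenvalues of $\sum_ya_yA_y/\nu_y$. Taking the trace of a product of two such matrices gives
\begin{equation}\label{eqn:parseval}
\sum_u\mu_u\hat a_u\hat a'_u=N\sum_y\frac{a_ya'_y}{\nu_y}.
\end{equation}
With $a'_y=\nu_y\qb yp$, this becomes
\begin{equation}\label{eqn:moments}
\sum_ya_y\qb yp=\sum_uw_u\theta_p(u).
\end{equation}

We abbreviate the Lov\'asz number of $G(n,k,L)$, or of $G_q(n,k,L)$, to $\vartheta(L)$, and we use $\sigma(L)$ in the same way. The next theorem may be taken as the definition of these numbers.

\begin{theorem}[Schrijver \cite{Sch1979}]\label{thm:lp}
For every $L\subset[0,k-1]$,
\[
\vartheta(L)=\max\{\hat a_0:\ a_k=1,\ a_y=0\text{ for }y\in L^C,\ \hat a_u\ge0\text{ for all }u\},
\]
and $\sigma(L)$ is the same maximum under the additional constraints $a_y\ge0$. Moreover, $\vartheta(L)\vartheta(L^C)=N$.
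\end{theorem}

In the Johnson case it will be convenient to let $n\ge2k$ be a real number. The quantities $N=\binom nk$, $\nu_y=\binom ky\binom{n-k}{k-y}$, $\mu_u=\binom nu-\binom n{u-1}$, $\theta_p(u)$ and $\phi_u(y)$ are rational functions of $n$ without poles in $[2k,\infty)$. On that interval $N$, $\nu_y$, $\mu_u$ and, for $u\le p$, $\theta_p(u)$ are positive. The identities above hold at infinitely many integers, and so they hold for all real $n\ge2k$.

\subsection{The vertices of the Delsarte polytope}

The \emph{Delsarte polytope} is
\[
\cD=\{a\in\RR^{k+1}:\ a_k=1,\ a_y\ge0\text{ for all }y,\ \hat a_u\ge0\text{ for all }u\}.
\]
It contains $e=(0,\ldots,0,1)$, for which $\hat e_u=1$ for all $u$. Taking $a'=e$ in \eqref{eqn:parseval} shows that
\begin{equation}\label{eqn:bounded}
0\le a_y\le\hat a_0\le N\qquad\text{for all }a\in\cD,
\end{equation}
so $\cD$ is bounded. The inequality $\hat a_0\ge0$ is redundant. Within the $k$-dimensional affine space $a_k=1$, the polytope is therefore defined by the $k$ pairs of inequalities
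\[
a_x\ge0,\qquad\hat a_{x+1}\ge0\qquad(0\le x\le k-1).
\]

\begin{definition}
An index $x\in[0,k-1]$ is \emph{degenerate} if $a_x=\hat a_{x+1}=0$ for some $a\in\cD$. A point $a\in\cD$ is an \emph{$L$-point} if $a_y=0$ for all $y\in L^C$ and $\hat a_{\ell+1}=0$ for all $\ell\in L$.
\end{definition}

The following two lemmas reduce our problem to ruling out degenerate indices. The first is complementary slackness. The second is a pivoting argument of a kind familiar from linear complementarity \cite{CPS}.

\begin{lemma}\label{lem:optimal}
Let $n$ be an integer. If $a$ is an $L$-point and an $L^C$-point exists, then $\vartheta(L)=\sigma(L)=\hat a_0$.
\end{lemma}

\begin{proof}
Let $a'$ be an $L^C$-point, and let $v$ be feasible in the program for $\vartheta(L)$. Then $v_ya'_y=0$ for $y<k$, so \eqref{eqn:parseval} gives $\sum_u\mu_u\hat v_u\hat a'_u=N$. Every term is nonnegative, and hence $\hat v_0\le N/\hat a'_0$. For $v=a$ the terms with $u\ge1$ vanish, so equality holds. Finally, $a$ is also feasible in the program for $\sigma(L)$.
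\end{proof}

\begin{lemma}\label{lem:cube}
Suppose that no index is degenerate. Then for every $L$ we have $\det\Phi_L\ne0$, there is a unique $L$-point $a$, and
\[\hat a_0=\frac{\det(\Phi_L-J)}{\det\Phi_L}.\]
These $2^k$ points are the vertices of $\cD$, which is a combinatorial cube.
\end{lemma}

\begin{proof}
At a vertex of $\cD$, some $k$ linearly independent inequalities are tight. At most one inequality of each pair can be tight, so exactly one is. The vertex is thus an $L$-point for some $L$, and the equations defining an $L$-point are independent. These equations reduce to $\Phi_L(a_\ell)_{\ell\in L}=-\mathbf 1$. Hence $\det\Phi_L\ne0$, the $L$-point is unique, and
\[\hat a_0=1-\mathbf 1^T\Phi_L^{-1}\mathbf 1=\frac{\det(\Phi_L-J)}{\det\Phi_L}.\]

It remains to show that every $L$ arises from a vertex. Start at a vertex, belonging to $L$ say, and fix $x$. The $k-1$ tight equations from the pairs other than $x$ define a line. Move along this line in the direction in which the tight inequality of pair $x$ becomes strict. We initially stay in $\cD$, and by boundedness we reach a first point at which a new inequality becomes tight. That point is a vertex. The new inequality cannot be the partner of one of the $k-1$ retained equations, because no index is degenerate. It is therefore the other inequality of pair $x$, and the new vertex belongs to $L\triangle\{x\}$. Repeating this step reaches every subset of $[0,k-1]$.
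\end{proof}

\subsection{Comparing two consecutive moments}

To rule out degenerate indices we use the two expressions \eqref{eqn:moments} for the binomial moments of $a$. Working with the matrices $\sum_y\qb ypA_y$ goes back to Delsarte \cite{Del1976} and Wilson \cite{Wilson1984}. For subspaces, two consecutive moments are enough.

\begin{proof}[Proof of Theorem~\ref{thm:grassmann}]
By Lemmas~\ref{lem:optimal} and~\ref{lem:cube}, it suffices to show that no index is degenerate. Suppose that $a\in\cD$ and $a_x=\hat a_{x+1}=0$, and put $d=k-x$. Let $B_p$ be the common value of the two sides of \eqref{eqn:moments}. It is positive because $a_k=1$.

For $y>x$ we have $\qb yx\le[x+1]_q\qb y{x+1}$. Since $a_x=0$, it follows that $B_x\le[x+1]_qB_{x+1}$. For $u\le x$, formula \eqref{eqn:theta} gives
\[
\frac{\theta_{x+1}(u)}{\theta_x(u)}=\frac{[d]_q^2}{q^u[x+1-u]_q[n-x-u]_q}\le\frac{[d]_q^2}{q^x[n-2x]_q}.
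\]
Since $w_{x+1}=0$, the right-hand side is also an upper bound for $B_{x+1}/B_x$. Now $q^{-x}[x+1]_q<q/(q-1)$, $[d]_q^2<[2d]_q/(q-1)$ and $[n-2x]_q\ge q^{n-2k}[2d]_q$. Therefore
\[
1\le\frac{[x+1]_q[d]_q^2}{q^x[n-2x]_q}<\frac{q^{2k+1-n}}{(q-1)^2}.
\]
Under either hypothesis of the theorem, the last expression is at most $1$, a contradiction.
\end{proof}

From now on we work in the Johnson scheme. Put
\[
f_p(y)=\frac{\binom yp}{\binom kp},\qquad g_p(u)=\frac{\theta_p(u)}{\binom kp},\qquad\lambda_u=u(n+1-u).
\]
The function $f_p$ is positive on $[p,k]$ and zero on $[0,p-1]$, while $g_p$ is positive on $[0,p]$ and zero on $[p+1,k]$. Since $\lambda_{p+1}-\lambda_u=(p+1-u)(n-p-u)$, we have $0=\lambda_0<\cdots<\lambda_k$ and $\lambda_{p+1}-\lambda_p=n-2p$. Directly from the definitions, for $0\le p\le k-1$,
\begin{equation}\label{eqn:rec}
(y-p)f_p(y)=(k-p)f_{p+1}(y),\qquad(\lambda_{p+1}-\lambda_u)g_{p+1}(u)=(p+1)(k-p)g_p(u).
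\end{equation}
By \eqref{eqn:moments}, the normalized moments of a vector $a$ have the two expressions
\begin{equation}\label{eqn:M}
M_p=\sum_ya_yf_p(y)=\sum_uw_ug_p(u).
\end{equation}
For $a\in\cD$ we have $M_0=\hat a_0$, $M_k=1$, and $M_p\ge1$ for all $p$.

\begin{lemma}\label{lem:onestep}
Let $a\in\cD$ and $x\in[0,k-1]$.
\begin{enumerate}
\item If $a_x=0$, then $M_x\le(k-x)M_{x+1}$.
\item If $\hat a_{x+1}=0$, then $(n-2x)M_{x+1}\le(x+1)(k-x)M_x$.
\end{enumerate}
Consequently, $x$ is not degenerate if $\tau_x:=(x+1)(k-x)^2/(n-2x)<1$.
\end{lemma}

\begin{proof}
By \eqref{eqn:rec}, $f_x(y)\le(k-x)f_{x+1}(y)$ for $y\ne x$, and $(n-2x)g_{x+1}(u)\le(x+1)(k-x)g_x(u)$ for $u\ne x+1$. Substitute these inequalities into \eqref{eqn:M}. If both conclusions hold, then $M_x\le\tau_xM_x$, so $\tau_x\ge1$.
\end{proof}

By the inequality of arithmetic and geometric means,
\begin{equation}\label{eqn:amgm}
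(x+1)(k-x)^2\le\tfrac4{27}(k+1)^3.
\end{equation}
The three lemmas thus already prove the formula of Theorem~\ref{thm:main} for $n\ge\frac4{27}(k+1)^3+2k-1$. They also give the product estimate.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
By \eqref{eqn:amgm}, $\tau_x\le\tau<1$ for all $x$. Hence there is an $L$-point $a$, and $\vartheta(L)=M_0/M_k$. We estimate $M_p/M_r$ for each full run $[p,r-1]$ of $L^C$ or of $L$. Let $\rho$ be the factor that this run contributes to $\Pi(n,k,L)$.

Suppose first that $[p,r-1]$ is a full run of $L^C$. Then $a_y=0$ for $p\le y<r$. For $y\ge r$ we have $f_p(y)=\rho f_r(y)/\binom{y-p}{r-p}$, and so
\[\rho\,a_rf_r(r)\le M_p\le\rho M_r.\]
If $r=k$, both inequalities are equalities. Otherwise $r\in L$, and \eqref{eqn:rec} and Lemma~\ref{lem:onestep}(2) give
\[
M_r-a_rf_r(r)\le\sum_ya_y(y-r)f_r(y)=(k-r)M_{r+1}\le\tau_rM_r.
\]
Thus $(1-\tau)\rho\le M_p/M_r\le\rho$. At most $b$ full runs of $L^C$ have $r<k$.

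Suppose next that $[p,r-1]$ is a full run of $L$. Then $w_u=0$ for $p<u\le r$. For $u\le p$,
\[
\frac{g_p(u)}{g_r(u)}=\prod_{j=p}^{r-1}\frac{\lambda_{j+1}-\lambda_u}{(j+1)(k-j)}\ge\prod_{j=p}^{r-1}\frac{(j+1-p)(n-j-p)}{(j+1)(k-j)}=\rho,
\]
with equality at $u=p$. Hence
\[w_pg_p(p)\le\rho M_r\le M_p.\]
If $p=0$, both inequalities are equalities. Otherwise $a_{p-1}=0$, and \eqref{eqn:rec} and Lemma~\ref{lem:onestep}(1) give
\[
M_p-w_pg_p(p)\le\sum_uw_u\frac{\lambda_p-\lambda_u}{n-2p+2}\,g_p(u)=\frac{p(k-p+1)}{n-2p+2}M_{p-1}\le\tau_{p-1}M_p.
\]
Thus $\rho\le M_p/M_r\le\rho/(1-\tau)$. Multiplying over all runs proves the first assertion.

Expanding the binomial coefficients in $\Pi$ shows that
\begin{equation}\label{eqn:PiC}
(1-2k/n)^{|L|}\,C(k,L)n^{|L|}\le\Pi(n,k,L)\le C(k,L)n^{|L|}.
\end{equation}
If $n\ge k^3$ and $k\ge3$, then $\tau\le k^3/(2n)\le\frac12$. Since also $|L|\le bk$, the second assertion follows.
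\end{proof}

\subsection{The exact threshold}

To reach $n_0(k)$ we use four consecutive moments instead of two. For any real vector $a$ and $0\le p\le k-1$, equations \eqref{eqn:rec} and \eqref{eqn:M} give
\begin{align*}
\Delta_p&:=M_p-M_{p+1}=\frac1{k-p}\sum_ya_y(k-y)f_p(y),\\
\Gamma_p&:=(n-p)M_{p+1}-(k-p)M_p=\frac1{p+1}\sum_uw_u\lambda_ug_{p+1}(u).
\end{align*}
Both quantities are nonnegative on $\cD$. They cannot vanish together there, because
\begin{equation}\label{eqn:notboth}
\Gamma_p+(k-p)\Delta_p=(n-k)M_{p+1}.
\end{equation}
Subtracting consecutive instances of \eqref{eqn:notboth} gives, for $0\le p\le k-2$,
\begin{equation}\label{eqn:E}
E_p:=\Gamma_p-\Gamma_{p+1}=(n-p-1)\Delta_{p+1}-(k-p)\Delta_p.
\end{equation}

Fix $x$, and put $d=k-x$, $h=n-2x$ and
\begin{align*}
P&=n-x-1-d(d-1),& P'&=2P+(d-1)(d-2)=2(n-x)-d(d+1),\\
R&=n-x(d+2)=h-xd,& R'&=2R+(x-1)(d+1)=2(h-1)-(x+1)(d-1).
\end{align*}
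If $1\le x\le k-2$ and $n\ge k^2-k+1$, then
\[P\ge x(k+d-2)\ge3\quad\text{and}\quad R\ge x(k-3)+d(d-1)+1\ge3.\]
In this range the right-hand side of \eqref{eqn:threshold} is nonincreasing in $n$, so \eqref{eqn:threshold} is strict for every real $n>n_0(k)$. Clearing denominators, we can write \eqref{eqn:threshold} as
\begin{equation}\label{eqn:cubic}
4(h-1)PR\ge xd(d-1)P'R'.
\end{equation}

We need four linear forms in $a$:
\begin{align*}
S_1&=\frac1d\sum_ya_y(k-y)(y-x-1)f_x(y),\\
S_2&=\frac1{d+1}\sum_ya_y(k-y)(y-x)(y-x-1)f_{x-1}(y),\\
T_1&=\frac1{x+1}\sum_uw_u\lambda_u(\lambda_x-\lambda_u)g_{x+1}(u),\\
T_2&=\frac1{x+2}\sum_uw_u\lambda_u(\lambda_x-\lambda_u)(\lambda_{x+1}-\lambda_u)g_{x+2}(u).
\end{align*}
Here $S_1$ is defined for $0\le x\le k-2$, $T_1$ for $1\le x\le k-1$, and the other two for $1\le x\le k-2$. The only negative coefficient in $S_1$ is that of $a_x$, and the only negative coefficient in $T_1$ is that of $w_{x+1}$. All coefficients in $S_2$ and $T_2$ are nonnegative.

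\begin{lemma}\label{lem:identities}
For every real vector $a$, whenever the forms involved are defined,
\begin{align}
E_x&=dS_1+P\Delta_{x+1},\label{eqn:ida}\\
xdE_{x-1}&=T_1+R\Gamma_x,\label{eqn:idb}\\
(d-1)P'E_x-2PE_{x-1}&=\kappa S_1+(d+1)PS_2,\label{eqn:idc}\\
(h-2)\bigl(xdR'E_{x-1}-2(h-1)RE_x\bigr)&=\kappa'T_1+RT_2,\label{eqn:idd}
\end{align}
where $\kappa=(n-x-1)P'-d(d+1)P$ and $\kappa'=(h-2)R'-(x+1)(d-1)R$. If $1\le x\le k-2$ and $n\ge k^2-k+1$, then $\kappa$, $\kappa'$ and $h-2$ are positive.
\end{lemma}

\begin{proof}
Apply \eqref{eqn:rec} once or twice, using $\lambda_{x+1}-\lambda_x=h$ and $\lambda_{x+2}-\lambda_{x+1}=h-2$. This gives
\begin{align*}
S_1&=(d-1)\Delta_{x+1}-\Delta_x,\\
S_2&=d(d-1)\Delta_{x+1}-2d\Delta_x+2\Delta_{x-1},\\
T_1&=xd\,\Gamma_{x-1}-h\Gamma_x,\\
T_2&=x(x+1)d(d-1)\Gamma_{x-1}-2(h-1)(x+1)(d-1)\Gamma_x+2(h-1)(h-2)\Gamma_{x+1}.
\end{align*}
Now \eqref{eqn:ida} and \eqref{eqn:idb} are immediate from \eqref{eqn:E}.

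For \eqref{eqn:idc}, express $E_x$ and $E_{x-1}$ in terms of the $\Delta_p$. The coefficients of $\Delta_{x-1}$ agree, and those of $\Delta_{x+1}$ agree by the definition of $\kappa$. Agreement of the coefficients of $\Delta_x$ reduces to
\[P\bigl(2(n-x)-d(d+1)\bigr)=P'\bigl(n-x-1-d(d-1)\bigr),\]
in which both sides equal $PP'$.

For \eqref{eqn:idd}, express $E_x$ and $E_{x-1}$ in terms of the $\Gamma_p$. The coefficients of $\Gamma_{x+1}$ agree, and those of $\Gamma_{x-1}$ agree by the definition of $\kappa'$. Agreement of the coefficients of $\Gamma_x$ reduces to
\[R\bigl(2(h-1)-(x+1)(d-1)\bigr)=R'(h-xd),\]
in which both sides equal $RR'$.

Finally, $h\ge2d\ge4$. Substituting $n-x-1=P+d(d-1)$ and $h=R+xd$ gives
\begin{align*}
\kappa&=2P(P-1)+(d-1)(d-2)\bigl(2P+d(d-1)\bigr),\\
\kappa'&=2R(R-1)+(x-1)(d+1)(2R+xd-2).
\end{align*}
These are positive because $P,R\ge3$.
\end{proof}

\begin{proposition}\label{prop:nondeg}
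If $k\ge3$ and $n>n_0(k)$ is real, then no index is degenerate.
\end{proposition}

\begin{proof}
Suppose that $a\in\cD$ and $a_x=\hat a_{x+1}=0$. Then those of $S_1,S_2,T_1,T_2$ that are defined are nonnegative. We show that $\Delta_x=\Gamma_x=0$, which contradicts \eqref{eqn:notboth}.

If $x=0$, then $\Gamma_0=w_1\lambda_1g_1(1)=0$, so $E_0=-\Gamma_1\le0$. Here $P=n-(k^2-k+1)>0$. Thus \eqref{eqn:ida} forces $S_1=\Delta_1=0$, and hence $\Delta_0=0$.

If $x=k-1$, then $\Delta_{k-1}=a_{k-1}f_{k-1}(k-1)=0$, so $E_{k-2}=-2\Delta_{k-2}\le0$. Here $R=n-3(k-1)>0$. Thus \eqref{eqn:idb} forces $\Gamma_{k-1}=0$.

If $1\le x\le k-2$, then \eqref{eqn:idc} and \eqref{eqn:idd} give
\[
xd(d-1)P'R'E_x\ \ge\ 2xdPR'E_{x-1}\ \ge\ 4(h-1)PRE_x.
\]
Since \eqref{eqn:cubic} is strict, it follows that $E_x\le0$, and then the first inequality gives $E_{x-1}\le0$. As in the previous two cases, \eqref{eqn:ida} forces $\Delta_x=0$ and \eqref{eqn:idb} forces $\Gamma_x=0$.
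\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (1).} By Proposition~\ref{prop:nondeg} and Lemma~\ref{lem:cube}, for every real $n>n_0(k)$ and every $L$ there is an $L$-point with $\hat a_0=F_{k,L}(n)$. Let $n$ decrease to $n_0(k)$. By \eqref{eqn:bounded}, these points stay bounded. Hence $F_{k,L}$ has no pole at $n_0(k)$, and a subsequence of the points converges to an $L$-point for $n=n_0(k)$ with $\hat a_0=F_{k,L}(n_0(k))$. Lemma~\ref{lem:optimal} now gives the result for every integer $n\ge n_0(k)$.

\emph{Part (2).} Suppose first that $2k\le n<k^2-k+1$, and take $L=\{1\}$. Then $F_{k,L}=1-1/\phi_2(1)$. From \eqref{eqn:phi} (see also \cite[Proposition 3.5]{BCIM}),
\[
\phi_2(1)-\phi_1(1)=\frac{(n-2)(k^2-k+1-n)}{k(n-k)(n-k-1)}>0.
\]
If $\vartheta(L)=F_{k,L}(n)$, then an optimal solution in Theorem~\ref{thm:lp} has $a_1=-1/\phi_2(1)$, and $a_1>0$ because $\vartheta(L)\ge1$. But then $\hat a_1<\hat a_2=0$, a contradiction.

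Now suppose that $k^2-k+1\le n<n_0(k)$. Choose $x\in[1,k-2]$ for which \eqref{eqn:cubic} fails, and take
\[L=[0,x-2]\cup\{x+1\}.\]
We first compute the rational function $F_{k,L}$, so for the moment $n$ is a variable. Let $a$ be any vector supported on $L\cup\{k\}$ with $a_k=1$, and put $z=a_{x+1}f_{x+1}(x+1)$. Then
\begin{equation}\label{eqn:Mz}
M_{x-1}=1+\tbinom{d+1}2z,\qquad M_x=1+dz,\qquad M_{x+1}=1+z,\qquad M_{x+2}=1.
\end{equation}
It follows that $T_2=t_0-t_1z$, where $t_0$ and $t_1$ are polynomials in $n$ that do not depend on $a$. Taking $a=e$, for which every $w_u$ is positive, shows that $t_0>0$ for all $n\ge2k$. With $W=\binom n{x-1}/\binom k{x-1}$, the second expression in \eqref{eqn:M} reads
\begin{equation}\label{eqn:MW}
M_{x-1}=\frac{\hat a_0}W+\sum_{u=1}^{x-1}w_ug_{x-1}(u).
\end{equation}
For large $n$ we may take $a$ to be the $L$-point. It has $w_u=0$ for $u\in[1,x-1]\cup\{x+2\}$, so $T_2=0$ and $\hat a_0=WM_{x-1}$. We conclude that, as rational functions,
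\begin{equation}\label{eqn:FL}
F_{k,L}=W\left(1+\binom{d+1}2\frac{t_0}{t_1}\right).
\end{equation}

Return to the given $n$, and suppose that $F_{k,L}(n)$ is defined and equals $\vartheta(L)$. Since $t_0>0$, we have $t_1\ne0$. Since $R>0$, we may apply \eqref{eqn:wilson} with $t=x-1$ (the case $t=0$ is trivial). Together with Theorem~\ref{thm:lp}, it gives $\vartheta(L)\ge\vartheta([0,x-2])=W$. Hence $t_1>0$.

Let $a$ be optimal in the program for $\vartheta(L)$. All $w_u$ are nonnegative, so $T_2\ge0$, that is, $z\le t_0/t_1$. By \eqref{eqn:Mz}, \eqref{eqn:MW} and \eqref{eqn:FL},
\[\hat a_0\le WM_{x-1}\le F_{k,L}(n).\]
Equality holds throughout. Therefore $z=t_0/t_1>0$ and $w_1=\cdots=w_{x-1}=0$, which give $T_2=0$ and $T_1\le0$. The support of $a$ gives $S_1=S_2=0$. So \eqref{eqn:ida} and \eqref{eqn:idc} yield $E_x=Pz$ and $E_{x-1}=(d-1)P'z/2$. Substituting into \eqref{eqn:idd}, we obtain
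\[
\tfrac12xd(d-1)P'R'z\le2(h-1)PRz.
\]
As $z>0$, this is \eqref{eqn:cubic}, contrary to the choice of $x$.

\emph{Part (3).} Taking $x=\lfloor k/3\rfloor$ in \eqref{eqn:threshold} gives $n_0(k)>xd(d-1)=\frac4{27}k^3-O(k^2)$. For the upper bound, let $n=\lceil\frac4{27}(k+1)^3\rceil+2k-1$. By \eqref{eqn:amgm} and Lemmas~\ref{lem:optimal}, \ref{lem:cube} and~\ref{lem:onestep}, we have $\vartheta(L)=F_{k,L}(n)$ for every $L$. Part (2) then implies $n_0(k)\le n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eventown}]
Let $L=\{0,2,\ldots,k-2\}$. For even $n$, split $[n]$ into $n/2$ pairs, and let $\cA$ be the family of all unions of $k/2$ of these pairs. This is an $L$-system of size $\binom{n/2}{k/2}$, and its characteristic vector $v$ is orthogonal to $V_u$ for every odd $u$ \cite[Lemma 3.2]{CP}. Consider its inner distribution $a_y=v^TA_yv/|\cA|$. Each $\hat a_u$ is a positive multiple of the squared norm of the projection of $v$ onto $V_u$ \cite{Del1973}. Hence $a$ is an $L$-point with $\hat a_0=|\cA|$. By Lemma~\ref{lem:cube}, $F_{k,L}(n)=\binom{n/2}{k/2}$ for all large even $n$, and therefore identically. The corollary follows from Theorem~\ref{thm:main} and, for even $n$, the inequalities $|\cA|\le\alpha(G)\le c(G)\le\vartheta(G)$.
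\end{proof}

\section{Explicit gaps between the Shannon capacity and the Lov\'asz number}\label{sec:gap}

For a field $\FF$, the parameter $\minrank_\FF(G)$ is the least rank of a matrix over $\FF$, indexed by $V(G)$, that is nonzero at every diagonal position and zero at every pair of distinct nonadjacent vertices.

\begin{theorem}[Haemers \cite{Haem}]\label{thm:haemers}
For every graph $G$ and every field $\FF$, we have $c(G)\le\minrank_\FF(G)$.
\end{theorem}

The graphs below are the variant of the Frankl--Wilson graphs \cite{FW1981} used by Linz \cite{Linz}, and the bound on their minrank is known \cite{Haviv,LubStav}. The new ingredient is an estimate for $\vartheta$ that is uniform in $k$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $q\ge7$ be a power of $p$, and put
\[
k=q^2-1,\qquad n=q^q,\qquad N=\binom nk.
\]
Let $G=G(n,k,L)$, where $L^C=\{q-1,2q-1,\ldots,q^2-q-1\}$. Thus two distinct sets $Y,Z$ are adjacent exactly when $|Y\cap Z|\equiv-1\pmod q$.

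Consider the matrix over $\FF_p$ with entries $\binom{|Y\cap Z|}{q-1}$. By Lucas's theorem, an entry is nonzero exactly when $|Y\cap Z|\equiv-1\pmod q$, which includes the case $Y=Z$. The matrix equals $H^TH$, where $H$ is the inclusion matrix of $(q-1)$-sets against $k$-sets. Hence
\[\minrank_{\FF_p}(G)\le\binom n{q-1}\le n^{q-1}.\]

The set $L^C$ consists of $q-1$ full runs of length one, so $C(k,L^C)\le k!$. Since $n\ge k^3$, we have $\tau\le\frac12$ in Theorem~\ref{thm:product}. That theorem and \eqref{eqn:PiC} give
\[
\vartheta(L^C)\le K_0:=2^qk!\,n^{q-1}.
\]
By Theorem~\ref{thm:lp}, $\vartheta(G)\ge N/K_0$. By Theorem~\ref{thm:haemers}, $\alpha(G)\le c(G)\le\minrank_{\FF_p}(G)\le K_0$.

Finally, $\log K_0=O(q^2\log q)$. From $(n/k)^k\le N\le n^k$ we get $\log N=\Theta(q^3\log q)$ and $\log\log N=\Theta(\log q)$, with absolute implied constants. Hence $\log K_0=O((\log N)^{2/3}(\log\log N)^{1/3})$, as required.
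\end{proof}

The same graphs have chromatic number $\chi(G)\ge N/\alpha(G)\ge N/K$, while their complements satisfy $\vartheta(G^c)\le K$. Moreover, $\sigma(G)=\vartheta(G)$ by Theorem~\ref{thm:main}. So each of the ratios $\vartheta(G)/c(G)$, $\sigma(G)/c(G)$ and $\chi(G)/\vartheta(G^c)$ is at least $N/K^2$.

\end{document}
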